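# A Short Proof of the Regret Bound for Neural Bandit with Arm Group Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An arm group graph lets a contextual bandit share information among related groups of arms. Qi, Ban and He proposed the algorithm AGG-UCB for this model and bounded its regret through a convergence analysis of gradient descent. We prove their regret theorem, with the same constants, from the chain rule and the norm bound for a Gaussian matrix. The proof shows that the stated normalization makes the rewards so small that every policy meets the bound. We therefore also analyze a rescaled network, for which rewards can be of order one. With suitable regularization and training time it satisfies the same inequality. Neither proof needs an eigenvalue assumption or a convergence theorem.

## 1 Introduction

In a contextual bandit problem, a learner repeatedly chooses among arms described by feature vectors and sees only the reward of its choice. The arms often fall into related groups, as films fall into genres. AGG-UCB [1] estimates a weighted graph on these groups, feeds it to a graph neural network, and explores with an upper confidence bound (UCB) built from network gradients.

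The main result of [1] is the regret bound in its Theorem 5.5. The proof shows that gradient descent (GD) converges, compares the trained parameters with ridge regression, and controls the estimated graph. It uses eleven appendix lemmas and an assumption on the least eigenvalue of a Gram matrix along the GD trajectory.

Our proof starts from the size of the gradient. At width $m$, the gradient has norm $O(m^{-1/2})$. The parameter $S$ in the theorem is defined by writing each reward as the inner product of this gradient with a vector of norm at most $S/\sqrt m$. Thus all rewards are $O(S/m)$, whereas the theorem allows regret of order $S\sqrt{\lambda T}$. Our contributions are the following:

- First, we prove [1, Theorem 5.5] for the original network and algorithm (Theorem 5.2). The whole proof is in Section 5, and it covers every learning rate, training length and exploration parameter.
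- Second, we remove the factors of $\sqrt m$ that make the statement degenerate, and give a direct proof that the algorithm then learns (Theorem 6.4). This is an additional result, with its own conditions on the parameters.

Section 2 discusses earlier work. Sections 3 and 4 recall the problem and the algorithm. Sections 5 and 6 contain the two analyses, and Section 7 concludes.

## 2 Related Works

The usual analysis of linear UCB combines a self-normalized inequality with a determinant potential [2]. Neural-UCB [3] transfers it to wide networks by treating gradients as features, and later works consider smooth activations [4] and graph-valued arms [5]. The closest predecessor of [1] is CNN-UCB [6], which has the same output normalization. Both build on the convergence theory of [7]. We know of no proof of [1, Theorem 5.5] other than the original.

Deb et al. [8] show that the bounds for Neural-UCB and its Thompson sampling variant can be linear in the horizon in the worst case. Our observation in Section 5 is related, but it comes from the width normalization and applies to every instance. The layerwise estimates that we use are standard; versions appear in [1, 7].

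Section 6 borrows several ideas. Linearizing over a bounded training time is the lazy training argument of [9]. The reduction to the last layer is in the spirit of [10], and last-layer features are used for exploration in [11]. The view of early stopping as a spectral filter, with training time in the role of $1/\lambda$, is classical [12, 13]. We combine these ideas with [2] and treat the changing graph as a perturbation of the design matrix.

## 3 Problem Definition and Notation

We use the setting of [1, Section 5]. There are $N$ groups. In each round $t\le T$, each group $c$ offers a unit context $\mathbf x_{c,t}\in\mathbb R^d$, drawn independently from a fixed distribution $\mathcal D_c$. An *arm* is a pair $x=(c,\mathbf x)$. The learner selects $x_t$ and receives $r_t=h(x_t)+\epsilon_t$, where $\epsilon_t$ is independent centered Gaussian noise. If $x_t^*$ is the best arm of round $t$, the regret is
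$$R(T)=\sum_{t=1}^T\big(h(x_t^*)-h(x_t)\big).$$

Given an RBF kernel $k_{\mathcal G}$ with values in $[0,1]$, the estimated and true adjacency matrices are
$$[A_t]_{ij}=\frac1{tN}\sum_{\tau\le t}k_{\mathcal G}(\mathbf x_{i,\tau},\mathbf x_{j,\tau}),\qquad A^*=\mathbb E A_t .$$
Both have norm at most one. The dependence of $h$ on $A^*$ is suppressed.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_V=\sqrt{y^\top Vy}$. A collection of weights is regarded as one Euclidean vector.

## 4 The AGG-UCB Framework

### 4.1 Reward Estimation

Fix a depth $L\ge2$ and a neighborhood size $k\ge1$. For an arm $x=(c,\mathbf x)$ and an adjacency matrix $A$, put $\widetilde X=I_N\otimes\mathbf x^\top$. Let $\tilde x$ and $a$ be the $c$-th rows of $\widetilde X$ and $A^k\widetilde X$. The hidden layers are
$$v_0=\big[m^{-1/2}\sigma(a\Theta_{gnn});\ \tilde x\big],\qquad v_l=m^{-1/2}\sigma(v_{l-1}\Theta^{[l]})\quad(1\le l<L).$$
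The first layer is normalized as in Eq. (5) and Appendix A of [1]. The activation $\sigma$ is continuously differentiable and $\zeta$-Lipschitz, which is weaker than [1, Assumption 5.2].

Let $W$ collect the $L$ hidden matrices, let $w\in\mathbb R^m$ be the output weights, and put $\Theta=(W,w)$. With $u(A,x;W)=v_{L-1}$, the network and its gradient are
$$f(A,x;\Theta)=m^{-1/2}\langle u(A,x;W),w\rangle,\qquad g=\nabla_\Theta f. \tag{1}$$
The initial parameter $\Theta_0=(W_0,w_0)$ has independent entries, with law $N(0,1)$ in $W_0$ and $N(0,1/m)$ in $w_0$.

### 4.2 Training and Arm Pulling

The parameter $\Theta_{t-1}$ is obtained from $\Theta_0$ by $J$ steps of GD, with step size $\eta$, on the loss $\frac12\sum_{\tau<t}(f(A_t,x_\tau;\Theta)-r_\tau)^2$. Write $f_t(x)=f(A_t,x;\Theta_{t-1})$ and $g_t(x)=g(A_t,x;\Theta_{t-1})$. In round $t$, the learner maximizes
$$f_t(x)+\gamma\,m^{-1/2}\|g_t(x)\|_{Z_{t-1}^{-1}},\qquad Z_t=\lambda I+\sum_{\tau\le t}g_\tau(x_\tau)g_\tau(x_\tau)^\top, \tag{2}$$
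where $\lambda>0$. The pseudocode of [1] omits the inverse, and its analysis defines $Z_t$ slightly differently. Theorem 5.2 holds under each of these conventions.

## 5 Theoretical Analysis

We first recall the two quantities in the bound. Put $\phi(x)=g(A^*,x;\Theta_0)$. The effective dimension $\widetilde d$ is given by
$$D:=\widetilde d\,\log(1+T/\lambda)=\log\det\Big(I+\frac1\lambda\sum_{t\le T}\phi(x_t)\phi(x_t)^\top\Big).$$
In this section we only need $D\ge0$.

The symbol $S$ is introduced in [1, Lemma 5.1] through a representation of $h$ for every unit arm and every $t$. At $t=1$ it reads
$$h(x)=\langle\phi(x),\theta^*\rangle,\qquad\|\theta^*\|\le m^{-1/2}S. \tag{3}$$
We use this only as the definition of $S$. Our proof applies to every number $S$ satisfying (3) on the offered arms, even if $\theta^*$ varies with the arm. If there is no such finite number, there is nothing to prove.

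### 5.1 Bounding the Network

Let $\mathcal B$ be the convex set of all $W$ whose matrices each have spectral norm at most $4\sqrt m$. Set
$$b=\max\{1,4\zeta\},\qquad C=L\,(2+L|\sigma(0)|)\,b^{2L}.$$

**Lemma 5.1.** *If $W\in\mathcal B$ and $\|A\|\le1$, then $\|u\|\le C$ and $\|\partial_Wu\|\le C/\sqrt m$ for every arm. Also, $u$ is $C$-Lipschitz in $a$.*

**Proof.** Consider one layer $(v,P)\mapsto m^{-1/2}\sigma(vP)$ with $\|P\|\le4\sqrt m$. Its output has norm at most $|\sigma(0)|+b\|v\|$. It is $b$-Lipschitz in $v$ and $(\zeta\|v\|/\sqrt m)$-Lipschitz in $P$.

Since $\|a\|,\|\tilde x\|\le1$, the inputs and outputs of all $L$ layers have norm at most $H=(2+L|\sigma(0)|)b^L\le C$. By the chain rule, $\|\partial_Wu\|\le L\,b^{L-1}\zeta H/\sqrt m\le C/\sqrt m$, and $u$ is $b^L$-Lipschitz in $a$. ∎

### 5.2 Regret Bound

The following is [1, Theorem 5.5]. The constant $B_4$ there is a particular nonnegative number, and we allow any.

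**Theorem 5.2.** *Let $\delta\in(0,1)$, $B_4\ge0$ and*
$$m\ge\max\Big\{Nd,\ \ 8\log\frac{L+1}{\delta},\ \ C\sqrt{2T/\lambda}\Big\}.$$
*With probability at least $1-\delta$, for all $\eta$, $J$ and $\gamma$,*
$$R(T)\le2\big(2B_4\sqrt T+2-B_4\big)+2\sqrt{2TD+2T}\,\Big(\sqrt\lambda S+\sqrt{1-2\log(\delta/2)+D}\Big). \tag{4}$$

**Proof.** An $n_1\times n_2$ matrix of independent standard Gaussians has norm greater than $\sqrt{n_1}+\sqrt{n_2}+s$ with probability at most $e^{-s^2/2}$ [14, Theorem II.13]. The hidden matrices and the vector $\sqrt m\,w_0$ have at most $2m$ rows and $m$ columns. Taking $s=\sqrt m/2$, with probability at least $1-(L+1)e^{-m/8}\ge1-\delta$,
$$\text{every matrix in }W_0\text{ has norm at most }3\sqrt m,\qquad\|w_0\|\le3. \tag{5}$$

The width condition implies $m\ge9$. By (1) and Lemma 5.1, every arm then satisfies
$$\|\phi(x)\|\le m^{-1/2}\big(\|u\|+\|w_0\|\,\|\partial_Wu\|\big)\le\frac{2C}{\sqrt m}.$$
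By (3) and the Cauchy–Schwarz inequality, $|h(x)|\le2CS/m$. Therefore
$$R(T)\le\frac{4CST}{m}\le2\sqrt{2T}\cdot\sqrt\lambda S .$$
This is at most the second summand of (4), and the first summand is nonnegative. ∎

Our width condition has the form required in [1], namely a polynomial in $T$, $L$, $1/\lambda$, $(\zeta\beta_L)^L$ and $\log(1/\delta)$. Here $\beta_L\sqrt m$ bounds the hidden matrices, and we use $\beta_L=4$. The range $\beta_L<2$ given in [1] has to be enlarged in any case, since a square Gaussian matrix has norm $(2+o(1))\sqrt m$. The condition $m\ge Nd$ is also assumed there, in the proof of Lemma A.1.

The proof never uses which arms are selected, and this reflects the statement itself. The hypotheses in [1] bound $\eta$ only from above and leave $J$ free, so they cover a learner that does no training. Moreover, a reward of order one forces $S$ to be at least of order $m/C$, and (4) is then at least linear in $T$.

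## 6 Theoretical Analysis after Rescaling

To obtain a guarantee about learning, **we now delete the factor $m^{-1/2}$ from each of (1), (2) and (3)**. Thus $f=\langle u,w\rangle$, and $g,\phi,Z_t,D$ refer to this network. The hidden layers, the initialization and the training procedure are unchanged.

We assume that $|h|\le1$ and that the noise variance is at most one. The conclusions below are asserted whenever a single $\theta^*$ with $\|\theta^*\|\le S$ satisfies $h(x)=\langle\phi(x),\theta^*\rangle$ on the $NT$ offered arms. This no longer makes the rewards shrink with $m$. Define
$$\ell=\log\frac{16N^2T^2}{\delta},\qquad\rho=\frac{9Ck\,\ell^{3/2}}{\sqrt\lambda},\qquad\kappa=\max\Big\{1+\lambda\eta J,\ \frac1{\sqrt{2\lambda\eta J}}\Big\}.$$
In round $t$ we use the exploration parameter
$$\gamma_t=\kappa(1+\rho)^3\big(\sqrt\lambda S+n_t\big),\qquad n_t=\sqrt{\log\det(Z_{t-1}/\lambda)+2\log(2/\delta)}\ \ge1 .$$
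With $Q=3C\sqrt{T\ell}+\eta J$ and a sufficiently large absolute constant $c_0$, we require
$$J\ge1,\qquad0<\eta\le\frac1{C^2T},\qquad m\ge\max\{Nd,\ Q^{c_0}\}. \tag{6}$$

Put $u_t(x)=u(A_t,x;W_0)$. We identify vectors in $\mathbb R^m$ with parameter vectors whose hidden coordinates are zero. For a given $t$, let $U$, $G$ and $\Phi$ have rows $u_t(x_\tau)$, $g_\tau(x_\tau)$ and $\phi(x_\tau)$ for $\tau<t$. Let $r$ and $\epsilon$ be the corresponding reward and noise vectors, and put $M=U^\top U$.

### 6.1 Concentration and the Model after GD

The next two lemmas are proved in Appendix A. The first contains all the probability that we need.

**Lemma 6.1.** *With probability at least $1-\delta$, (5) holds and, for all $t\le T$ and all offered arms $x$:*

- *(a) $\|A_t-A^*\|\le\sqrt{\ell/t}$;*
- *(b) $|\epsilon_t|\le\sqrt{2\ell}$ and $|\langle u_t(x),w_0\rangle|\le\|u_t(x)\|\sqrt{2\ell/m}$;*
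- *(c) $\|G^\top\epsilon\|_{Z_{t-1}^{-1}}\le n_t$;*
- *(d) if $\|U-G\|_F\le4Ck\ell$, then $\|(U-G)^\top\epsilon\|\le\rho\sqrt\lambda$.*

We work on this event from now on. The second lemma replaces the trained network by $J$ steps of linear least squares, whose output is
$$\widehat\theta=q(M)U^\top r,\qquad q(z)=\eta\sum_{j=0}^{J-1}(1-\eta z)^j .$$

**Lemma 6.2.** *For every $t\le T$ and every offered arm $x$, each of*
$$\|\phi(x)-u(A^*,x;W_0)\|,\qquad\|g_t(x)-u_t(x)\|,\qquad|f_t(x)-\langle g_t(x),\widehat\theta\rangle|$$
*is at most $1/T$.*

### 6.2 Upper Confidence Bound

**Lemma 6.3.** *Let $\alpha_t=2Ck\sqrt{\ell/t}$. For every $t\le T$ and every offered arm $x$,*
$$|f_t(x)-h(x)|\le\gamma_t\|g_t(x)\|_{Z_{t-1}^{-1}}+S\alpha_t+1/T .$$

**Proof.** By Lemma 6.2, the left side is at most
$$\frac1T+\underbrace{|\langle g_t(x),\widehat\theta-\theta^*\rangle|}_{R_1}+\underbrace{|\langle g_t(x)-\phi(x),\theta^*\rangle|}_{R_2}.$$

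*The graph error $R_2$.* Telescoping gives $\|A_t^k-(A^*)^k\|\le k\|A_t-A^*\|$. By (a) and Lemmas 5.1 and 6.2,
$$\max\big\{\|u_t(x)-\phi(x)\|,\ \|g_t(x)-\phi(x)\|\big\}\le Ck\sqrt{\ell/t}+2/T\le\alpha_t . \tag{7}$$
In particular, $R_2\le S\alpha_t$.

*The parameter error $R_1$.* Put $Z=Z_{t-1}$ and $V=\lambda I+M$. It suffices to show that $\|\widehat\theta-\theta^*\|_Z\le\gamma_t$.

The sequence $\alpha_\tau$ decreases, and $\sum_{\tau\le T}\alpha_\tau^2\le(2Ck\ell)^2$ because $1+\log T\le\ell$. By (7), both $U$ and $G$ are within $2Ck\ell$ of $\Phi$ in Frobenius norm. Hence $\|U-G\|_F\le4Ck\ell\le\rho\sqrt\lambda$.

The norms $\|y\|_V$ and $\|y\|_Z$ are the lengths of $(\sqrt\lambda y,Uy)$ and $(\sqrt\lambda y,Gy)$. Each is therefore at most $1+\rho$ times the other, and the same holds for their dual norms. By (c) and (d),
$$\|U^\top\epsilon\|_{V^{-1}}\le(1+\rho)n_t+\rho\le(1+\rho)^2n_t . \tag{8}$$

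The eigenvalues of $M$ lie in $[0,C^2T]\subseteq[0,1/\eta]$. On this interval, $0\le q(z)\le\eta J$ and $zq(z)=1-(1-\eta z)^J\le1$. Consequently,
$$(\lambda+z)q(z)\le\kappa,\qquad(\lambda+z)(1-\eta z)^{2J}\le\frac{\lambda+z}{1+2\eta Jz}\le\kappa^2\lambda . \tag{9}$$
Since $r=\Phi\theta^*+\epsilon$, we have the identity
$$\widehat\theta-\theta^*=-(I-\eta M)^J\theta^*+q(M)U^\top\big((\Phi-U)\theta^*+\epsilon\big).$$
Applying (9), the bound $\|U^\top y\|_{V^{-1}}\le\|y\|$, and then (8), we obtain
$$\|\widehat\theta-\theta^*\|_V\le\kappa\big(\sqrt\lambda S+\rho\sqrt\lambda S+\|U^\top\epsilon\|_{V^{-1}}\big)\le\kappa(1+\rho)^2\big(\sqrt\lambda S+n_t\big).$$
Passing from $V$ to $Z$ costs one more factor $1+\rho$. ∎

### 6.3 Regret Bound

**Theorem 6.4.** *Put $B=\sqrt\lambda S+\sqrt{1-2\log(\delta/2)+D}$. Under the conditions of this section, with probability at least $1-\delta$,*
$$R(T)\le2+2\kappa(1+\rho)^7B\sqrt{T(D+1)} .$$
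*In particular, if $\eta J=1/(3\lambda)$ and $\lambda\ge(1125\,Ck)^2\ell^3$, then (4) holds for every $B_4\ge0$.*

**Proof.** Let $z_t=\|g_t(x_t)\|^2_{Z_{t-1}^{-1}}$. Apply Lemma 6.3 to $x_t^*$ and $x_t$. Since $x_t$ maximizes the score,
$$R(T)\le2\sum_t\gamma_t\sqrt{z_t}+2S\sum_t\alpha_t+2 . \tag{10}$$

Now let $G$ and $\Phi$ contain all $T$ rows, and put $E=G-\Phi$. Then $\|E\|_F^2\le\rho^2\lambda$ by (7), and
$$G^\top G\preceq(1+\rho^2)\Phi^\top\Phi+(1+\rho^{-2})E^\top E .$$
For $X,Y\succeq0$ and $s\ge1$, concavity gives $\log\det(I+sX+Y)\le s\log\det(I+X)+\operatorname{tr}Y$. Hence
$$\log\det(Z_T/\lambda)\le(1+\rho^2)(D+1),\qquad\text{and so}\qquad\gamma_t\le\kappa(1+\rho)^4B .$$

Next, $z_t\le(C+1)^2/\lambda\le\rho^2$, so $z_t\le(1+\rho^2)\log(1+z_t)$. The matrix determinant lemma gives $\sum_t\log(1+z_t)=\log\det(Z_T/\lambda)$. By the Cauchy–Schwarz inequality,
$$\sum_t\sqrt{z_t}\le(1+\rho^2)\sqrt{T(D+1)} .$$
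Finally, $2S\sum_t\alpha_t\le8CkS\sqrt{\ell T}\le\rho B\sqrt T$. Substituting these estimates in (10) proves the first claim.

For the second claim, $\kappa=4/3$ and $\rho\le1/125$, so $\kappa(1+\rho)^7<\sqrt2$. ∎

For a fixed architecture, the constants of (4) thus require only a polylogarithmic $\lambda$. For any fixed $\lambda$, the choice $\eta J=1/(3\lambda)$ gives the same bound up to a polylogarithmic factor. As in [1, 3], whether the bound is sublinear depends on the growth of $S$ and $\widetilde d$.

## 7 Conclusion

The regret theorem for AGG-UCB follows from one gradient estimate at initialization, because its normalization makes the bound valid for every policy. After rescaling, the same inequality can be proved by treating GD as a spectral filter and the estimated graph as a perturbation of the features.

## A Lemmas for the Rescaled Network

**Proof of Lemma 6.1.** By (6), the event (5) fails with probability at most $(L+1)e^{-m/8}\le e^{-\ell}$.

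Each entry of $NA_t$ is a mean of $t$ independent variables in $[0,1]$. By Hoeffding's inequality, it deviates from its expectation by more than $\sqrt{\ell/t}$ with probability at most $2e^{-2\ell}$. Bounding the spectral norm by the Frobenius norm, (a) fails with probability at most $2N^2Te^{-\ell}$.

Given $W_0$ and the contexts, $\langle u_t(x),w_0\rangle$ is centered Gaussian with variance $\|u_t(x)\|^2/m$. Gaussian tails show that (b) fails with probability at most $(2T+2NT^2)e^{-\ell}$.

For (c) and (d) we use [2, Theorem 1], which states the following. Let $y_\tau$ be $\mathcal F_{\tau-1}$-measurable vectors. Let $\epsilon_\tau$ be $\mathcal F_\tau$-measurable and $1$-sub-Gaussian given $\mathcal F_{\tau-1}$. Fix $\mu>0$ and put $Y_n=\mu I+\sum_{\tau\le n}y_\tau y_\tau^\top$. Then, with probability at least $1-\delta'$, for all $n$,
$$\Big\|\sum_{\tau\le n}\epsilon_\tau y_\tau\Big\|^2_{Y_n^{-1}}\le\log\det(Y_n/\mu)+2\log(1/\delta').$$

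Let $\mathcal F_\tau$ be generated by $\Theta_0$, the contexts of *all* rounds, and $\epsilon_1,\dots,\epsilon_\tau$. This is allowed because the contexts do not depend on the actions or the noise. Taking $y_\tau=g_\tau(x_\tau)$, $\mu=\lambda$ and $\delta'=\delta/2$ gives (c).

For each fixed $t$, take instead $y_\tau=u_t(x_\tau)-g_\tau(x_\tau)$, $\mu=(4Ck\ell)^2$ and $\delta'=e^{-\ell}$. If $\|U-G\|_F^2\le\mu$, then $Y_{t-1}\preceq2\mu I$ and $\log\det(Y_{t-1}/\mu)\le1$. Since $\ell\ge2$,
$$\|(U-G)^\top\epsilon\|^2\le2\mu(1+2\ell)\le5\mu\ell\le\rho^2\lambda .$$
Thus (d) fails with probability at most $Te^{-\ell}$. The total failure probability is at most $\delta/2+8N^2T^2e^{-\ell}=\delta$. ∎

**Proof of Lemma 6.2.** Call a quantity *negligible* if its norm is at most $Q^{O(1)}/\sqrt m$, with an absolute exponent. Since $T\le Q^2$, each such quantity below is at most $1/T$ when $c_0$ is large enough.

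Fix $t$. Let $(W^{(j)},w^{(j)})$ be the GD iterates, and let $U_j$ have rows $u(A_t,x_\tau;W^{(j)})$ for $\tau<t$. The output weights satisfy
$$w^{(j+1)}=(I-\eta U_j^\top U_j)w^{(j)}+\eta U_j^\top r, \tag{11}$$
and $\|r\|\le Q$ by (b).

Suppose that $j<J$ and $W^{(0)},\dots,W^{(j)}\in\mathcal B$. For $i\le j$, Lemma 5.1 gives $\|U_i\|\le C\sqrt T\le Q$, and hence $\|I-\eta U_i^\top U_i\|\le1$. By (11),
$$\|w^{(i)}\|\le3+\eta JQ^2\le2Q^3\qquad(i\le j+1).$$
For $i\le j$, the residual $U_iw^{(i)}-r$ therefore has norm at most $3Q^4$. The gradient of the loss in $W$ then has norm at most $\sqrt T\cdot3Q^4\cdot2Q^3\cdot C/\sqrt m\le6Q^8/\sqrt m$. Summing the steps,
$$\|W^{(j+1)}-W_0\|\le6Q^9/\sqrt m\le\sqrt m .$$
By (5), $W^{(j+1)}\in\mathcal B$. Induction gives these bounds throughout training.

Since $\mathcal B$ is convex, Lemma 5.1 shows that $u(A_t,x;W^{(j)})-u_t(x)$ and $U_j-U$ are negligible, uniformly in $j$. The network gradient is $((\partial_Wu)^\top w,\ u)$, and its first block has norm at most $2Q^3C/\sqrt m$. This proves the first two estimates.

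For the third, put $y_j=w^{(j)}-w_0$ and rewrite (11) as
$$y_{j+1}=(I-\eta M)y_j+\eta U^\top r+\eta e_j,$$
where
$$e_j=(U_j-U)^\top r-(U_j^\top U_j-M)w^{(j)}-U^\top Uw_0 .$$
Each $e_j$ is negligible; for its last term, use (b). Since $y_0=0$ and $\|I-\eta M\|\le1$, we get $\|y_J-\widehat\theta\|\le\eta J\max_j\|e_j\|$, which is negligible. Finally,
$$f_t(x)=\langle u(A_t,x;W^{(J)}),\ w_0+y_J\rangle .$$
By (b) and the preceding estimates, this differs negligibly from $\langle u_t(x),\widehat\theta\rangle$. Since $\|\widehat\theta\|\le Q^3$, it also differs negligibly from $\langle g_t(x),\widehat\theta\rangle$. ∎
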